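\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\Div}{\mathrm{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Mean-Square Score Error Suffices for\\ Reverse KL Convergence of Diffusion Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
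A diffusion policy is trained by minimizing a mean-square score error. Its guarantees in the reverse divergence $\KL(\hat\pi\|\pi)$, however, assume an exponential moment of that error. For the usual sampler, the divergence can tend to infinity while the mean-square error tends to zero.

We show that mean-square error suffices once the sampler is changed, and we determine the price. For a policy with $L$-Lipschitz score and log-Sobolev constant $\nu$, the best reverse KL divergence attainable from score error $\epsilon$ is of order $\big(1+\frac{L/\nu}{\log(1/\epsilon)}\big)\epsilon$. The upper bound holds in every dimension, and the lower bound in every dimension at least $L/\nu$. We then give a polynomial-time sampler, which filters the usual one by a test of time-reversibility. For policies that are dissipative at large distances, it amplifies the score error by a condition number times a squared logarithm. For general log-Sobolev policies, its amplification is nearly linear in the dimension.
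\end{abstract}

\section{Introduction}

A diffusion policy draws an action by reversing a noising process with an estimated score. Yang et al.\ \cite[Theorem 4.3]{dipo}, following Yang and Wibisono \cite{yw}, bound the divergence $\KL(\hat\pi\|\pi)$ of the generated policy $\hat\pi$ from the target $\pi$. They assume a log-Sobolev inequality (LSI), a Lipschitz score and a Lipschitz estimator. They measure the score error $e$ by $\log\E\exp|e|^2$.

Score matching controls only $\E|e|^2$, and the exponential moment can be infinite when $\E|e|^2$ is tiny. Mean-square error is known to control the opposite divergence $\KL(\pi\|\hat\pi)$, but that divergence barely notices rare and very poor actions. Three questions follow. Can any sampler control $\KL(\hat\pi\|\pi)$ from mean-square error? Must it lose a factor of the dimension? Can it run in polynomial time?

\subsection{Our Main Work}

\textbf{Optimal Dependence on Mean-Square Error.} For the class of policies in \cite{dipo}, Theorem \ref{thm:lsi} replaces the exponential moment by the mean-square error, with a factor free of the dimension. Theorem \ref{thm:lower} shows that no method improves this factor beyond a constant. The upper bound ignores computation. It rests on a dimension-free bound for KL divergence in terms of Hellinger distance (Proposition \ref{prop:pinsker}).

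\textbf{A Polynomial-Time Sampler.} Theorem \ref{thm:main} bounds the reverse divergence of an explicit sampler by initialization, discretization and mean-square score errors. For dissipative policies, which include the multimodal examples named in \cite{dipo}, the dimension enters the amplification only through a logarithm. For all other smooth policies the theorem holds with a dimension-dependent factor. Whether polynomial time permits a dimension-free factor on the whole LSI class is left open.

\textbf{Filtering by Reversibility.} The sampler accepts a draw only if it can be joined to several independent draws by Langevin paths that are about as likely backward as forward. The accepted draws then have a concentration property, whatever the estimator is (Lemma \ref{lem:sound}).

\subsection{Paper Organization}

Sections \ref{sec:rl} and \ref{sec:motivation} give background and motivation. Section \ref{sec:policy} states the theorems, Section \ref{sec:filter} describes the sampler, and Section \ref{sec:related} discusses earlier work. The theorems are proved in the appendices.

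\section{Reinforcement Learning}\label{sec:rl}

A policy assigns to each state $\mathbf s$ a density $\pi(\cdot|\mathbf s)$ on the action space $\R^p$. Our results hold state by state, so we fix $\mathbf s$ and omit it. Suppose that $\pi\propto e^{Q}$ for an action-value function $Q$. The entropy-regularized value $V(\mu)=\E_\mu[Q-\log\mu]$ then satisfies
\[
V(\pi)-V(\hat\pi)=\KL(\hat\pi\|\pi).
\]
The reverse divergence is therefore the value lost by playing $\hat\pi$. Under a $\nu$-LSI it also dominates $\frac\nu2W_2^2(\hat\pi,\pi)$, by Talagrand's inequality \cite{bgl}. Throughout, $\gamma=\calN(0,I)$, and $c,C$ are positive universal constants.

\section{Motivation: A View from Rare Actions}\label{sec:motivation}

The score error is averaged under the target, so it says almost nothing about places the target rarely visits. A sampler that strays there can be carried far away.

\begin{proposition}\label{prop:fail}
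Let $p=1$ and $\pi=\gamma$. Run the sampler \eqref{eq:step} below with horizon $T\ge1$, step $h\le1/2$, and the $1$-Lipschitz estimator $\hat s(a)=-a+2(a-\sqrt T)_+$. The mean-square error \eqref{eq:errors} is at most $2Te^{-T/2}$, but the reverse KL divergence of the output is at least $ce^{3T}-1$.
\end{proposition}

\begin{proof}
The first claim follows from $\E_\gamma(a-r)_+^2\le\frac12e^{-r^2/2}$. For the second, note that $a+2\hat s(a)\ge3a-4\sqrt T$. So each step sends $u=a-\frac43\sqrt T$ to at least $\lambda u$ plus independent centered Gaussian noise, where $\lambda=1+3(e^h-1)\ge e^{2h}$. With probability at least $\frac12\gamma\{a>\frac43\sqrt T+1\}\ge ce^{-T}$, the initial $u$ exceeds $1$ and the accumulated noise is nonnegative. The output $Y$ then exceeds $e^{2T}$. By the Donsker--Varadhan formula, the divergence is at least $\frac14\E Y^2-\frac12\log2$.
\end{proof}

Clipping repairs this example, but it does not remove the dimension. Let $\pi$ and $\pi'$ be centered Gaussians with well-conditioned covariances of equal trace and $\KL(\pi'\|\pi)\asymp p$. The scores of $(1-\epsilon)\pi+\epsilon\pi'$ estimate those of $\pi$ with time-integrated error $O(\epsilon)$. Yet this mixture has reverse divergence of order $\epsilon p$ for large $p$, and its bad samples have ordinary norms. A sampler that avoids the factor $p$ has to suppress the minority component.

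\section{Diffusion Policy}\label{sec:policy}

\subsection{Stochastic Dynamics}

\textbf{Forward Process.} Let $\pi_t$ be the law of $e^{-t}a+\sqrt{1-e^{-2t}}\,\xi$, where $a\sim\pi$ and $\xi\sim\gamma$ are independent. Write $s_t=\nabla\log\pi_t$. Fix a step $h\le1/32$ and a horizon $T=Kh\ge1$, and call time $kh$ \emph{level} $k$. The kernel from one level to the next is
\[
O(y,\cdot)=\calN\big(e^{-h}y,(1-e^{-2h})I\big).
\]

\noindent\textbf{Reverse Process.} Started from $X_0\sim\pi_t$, the solution of
\begin{equation}\label{eq:reverse}
\dd X_r=\big(X_r+2s_{t-r}(X_r)\big)\dd r+\sqrt2\,\dd W_r
\end{equation}
is the time reversal of the forward process. Let $P_k$ be its kernel from level $k$ to level $k-1$, so that $\pi_{kh}(y)P_k(y,x)=\pi_{(k-1)h}(x)O(x,y)$.

\subsection{Exponential Integrator Discretization}

We are given measurable estimators $\hat s_k$ of $s_{kh}$ for $1\le k\le K$. Freezing the estimated score over one step of \eqref{eq:reverse} gives the kernel
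\begin{equation}\label{eq:step}
\hat P_k(y,\cdot)=\calN\big(e^hy+2(e^h-1)\hat s_k(y),\,(e^{2h}-1)I\big).
\end{equation}
The \emph{plain sampler} starts from $\gamma$ at level $K$ and applies $\hat P_K,\dots,\hat P_1$. Its law at level $k$ is denoted by $\hat\pi_k$. Let $M^2\ge p+\E_\pi|a|^2$ be finite, put $\epsilon_k=\E_{\pi_{kh}}|\hat s_k-s_{kh}|^2$, and define
\begin{equation}\label{eq:errors}
\es=h\sum_{k=1}^K\epsilon_k,\qquad
\calE=\underbrace{M^2e^{-2T}}_{\text{initialization}}+\underbrace{pLTh}_{\text{discretization}}+\underbrace{\es}_{\text{score matching}},
\end{equation}
where $L\ge1$ is the Lipschitz constant below.

\subsection{Convergence Analysis under Mean-Square Error}

\begin{assumption}[Lipschitz score and estimator]\label{as:lip}
The score $s_0$ is $L$-Lipschitz. So is $\hat s_k$ whenever $kh\le1/(8L)$.
\end{assumption}

\begin{assumption}[$\nu$-LSI]\label{as:lsi}
For every density $\mu$, $\KL(\mu\|\pi)\le\frac1{2\nu}\FI(\mu\|\pi)$.
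\end{assumption}

\begin{assumption}[Dissipativity]\label{as:dis}
There are $\alpha>0$ and $b\ge0$ such that
\[
\langle s_0(x)-s_0(y),x-y\rangle\le b-\alpha|x-y|^2\qquad\text{for all }x,y.
\]
\end{assumption}

The first two assumptions are those of \cite{dipo}, except that the estimator need not be Lipschitz at larger noise levels. The third allows many modes. If $-\log\pi$ is $L$-smooth and $\alpha_0$-strongly convex outside a ball of radius $r_0$, as in \cite{ma}, it holds with $\alpha=\alpha_0/2$ and $b=8L^2r_0^2/\alpha_0$. If $\pi$ is a distribution on that ball convolved with $\calN(0,vI)$, it holds with $\alpha=1/(2v)$ and $b=2r_0^2/v$. In both examples $1/\nu$ can be exponential in $r_0^2$.

\begin{theorem}[Finite-time analysis of the filtered policy]\label{thm:main}
Let Assumption \ref{as:lip} hold, and put $\Lambda=\log(LM^2/h)$. Define $\A$ in either of two ways.
\begin{itemize}
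\item[(i)] Under Assumption \ref{as:dis}, let $\A=\frac L\alpha(b+\Lambda^2)$.
\item[(ii)] If independent $a,a'\sim\pi$ satisfy $\Pro(|a-a'|>R_0)\le h$, let $\A=LR_0^2+p+\Lambda$. Under Assumption \ref{as:lsi}, $R_0$ can be chosen so that $\A\le C\frac L\nu(p+\Lambda)$.
\end{itemize}
If $\A\calE\le c$, then the output law $\hat\pi$ of Algorithm 1 in Section \ref{sec:filter} satisfies
\[
\KL(\hat\pi\|\pi)\le C\A\,\big(M^2e^{-2T}+pLTh+\es\big).
\]
The expected number of score evaluations is at most $C\Lambda(T+\Lambda/\alpha)/h$ in case (i), and at most $C\Lambda T/h$ in case (ii).
\end{theorem}

In case (i), a small reverse divergence $\epsilon$ thus requires only $\es\le c\epsilon/\A$. It takes $\widetilde O\big(\A pL(1+1/\alpha)/\epsilon\big)$ evaluations, the same order in $p/\epsilon$ as in \cite{dipo,yw}.

If computation is not counted, the dimension disappears on the whole LSI class. Let $\mathcal C(L,\nu)$ be the set of densities on $\R^p$ that have an $L$-Lipschitz score and satisfy a $\nu$-LSI.

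\begin{theorem}[Dimension-free bound under LSI]\label{thm:lsi}
Let $\pi\in\mathcal C(L,\nu)$, let the estimators be arbitrary, and suppose that $\calE\le c$. Choose any $\rho\in\mathcal C(L,\nu)$ whose squared Hellinger distance to $\hat\pi_0$ is within $h$ of the infimum over this class. Then
\[
\KL(\rho\|\pi)\le C\Big(1+\frac{L/\nu}{\log(1/\calE)}\Big)\calE .
\]
\end{theorem}

The choice of $\rho$ uses only the estimators and the parameters, and no other knowledge of $\pi$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\ge L\ge2$ and $0<\epsilon\le1/4$, and take $\hat s_k(a)=-a$ on any grid. For every distribution $\hat\pi$ there is a $1$-strongly log-concave $\pi$, with $L$-Lipschitz score and $\E_\pi|a|^2\le2p$, such that $\es\le\epsilon$ and
\[
\KL(\hat\pi\|\pi)\ge c\Big(1+\frac{L}{\log(1/\epsilon)}\Big)\epsilon .
\]
\end{theorem}

These targets satisfy all three assumptions with $\nu=\alpha=1$ and $b=0$, and they give a sampler identical inputs. Hence the dependence on the score error in Theorem \ref{thm:lsi} is optimal up to a constant. The factor $L/\alpha$ in Theorem \ref{thm:main}(i) is optimal up to logarithms.

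\section{Implementation: Filtering by Reversibility}\label{sec:filter}

\subsection{Tours}

One step down from level $k$, followed by one step up, is the Langevin step
\begin{equation}\label{eq:langevin}
U_k(z,\cdot):=(\hat P_kO)(z,\cdot)=\calN\big(z+\eta\hat s_k(z),\sigma^2I\big),\qquad \eta=2(1-e^{-h}),\quad\sigma^2=2(1-e^{-2h}).
\end{equation}
A \emph{tour} at level $k$ descends from level $K$, takes $n$ Langevin steps, and climbs back:
\[
w=(y_K,\dots,y_k=z_0,\ z_1,\dots,z_n=y'_k,\dots,y'_K).
\]
Its density is the following product of Gaussian densities:
\begin{equation}\label{eq:tour}
\q(w)=\gamma(y_K)\prod_{l=k+1}^K\hat P_l(y_l,y_{l-1})\prod_{i=1}^nU_k(z_{i-1},z_i)\prod_{l=k+1}^KO(y'_{l-1},y'_l).
\end{equation}
Write $\check w$ for $w$ read backward. Drawing $w$ and computing both $\q(w)$ and $\q(\check w)$ takes at most $2K+n+1$ score evaluations.

\subsection{Playing an Action}

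Let $m=\lceil8\Lambda\rceil$, $B=M/\sqrt h$ and $\mathcal I=\{k:\frac1{16L}\le kh\le\frac1{8L}\}$. In the two cases of Theorem \ref{thm:main}, set
\[
\text{(i)}\quad n=\Big\lceil\frac{2\Lambda}{\alpha\eta}\Big\rceil,\quad R^2=\frac{20(1+b)}\alpha;
\qquad\qquad
\text{(ii)}\quad n=0,\quad R=R_0+\sqrt{\frac{p+2\Lambda}L}.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Filtered Diffusion Policy}
\begin{enumerate}
\item Draw $k$ uniformly from $\mathcal I$.
\item Draw tours $w^1,\dots,w^m$ at level $k$. Use independent noise for their descents and climbs. Use the \emph{same} noise for their $i$-th Langevin steps, for each $i$.
\item Return to step 1 unless all of the following hold for every $j$:
\begin{itemize}
\item[(T1)] $\q(w^j)\le4\,\q(\check w^j)$;
\item[(T2)] $|z_0^j|\le B$ and, if $n\ge1$, both $|z_1^j-z_0^j|\le R$ and $|z_n^j-z_{n-1}^j|\le R$;
\item[(T3)] $|z_n^j-z_n^1|\le R$.
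\end{itemize}
\item Apply $\hat P_k,\dots,\hat P_1$ to $z_0^1$ with fresh noise, and play the result.
\end{enumerate}
\end{minipage}}
\end{center}

The Langevin paths serve only as a test. By (T1), any fixed Lipschitz function is unlikely to change much along a path, even when the path travels a distance of order $\sqrt p$. By (T3), the paths end close together. The function therefore has nearly the same value at $z_0^1$ as at $m-1$ independent draws, which rules out a distant minority component.

\section{Related Work}\label{sec:related}

\subsection{Convergence of Diffusion Models}

\textbf{Reverse Divergences.} The closest results are \cite{dipo,yw}. Liu et al.\ \cite{liu} prove R\'enyi bounds for sub-Gaussian targets without an LSI, again under an exponential moment of the score error. Dupuis et al.\ \cite{dupuis} give an entropy-flow bound on the reverse divergence in continuous time. These works analyze unfiltered samplers. When the error does have light tails, their bounds can be smaller than ours. To our knowledge, no earlier result bounds the reverse divergence by the mean-square error with an amplification that is polynomial in the condition number and at most polylogarithmic in the dimension.

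\begin{remark}
The exponent in the exponential moment matters, and Theorem 4.3 of \cite{dipo} needs a larger one than it states, as in \cite{yw}. Indeed, take $p=1$, $\pi=\gamma$ and $\hat s(a)=-0.4a$. Then $\log\E\exp|e|^2$ is finite, so the stated bound does not grow with $T$. But \eqref{eq:step} multiplies the iterate by $1+0.2(e^h-1)>1$, so the divergence tends to infinity.
\end{remark}

\noindent\textbf{Mean-Square Error.} Guarantees in total variation or forward KL divergence were proved in \cite{ccl,cll} and sharpened in \cite{benton,cdg,jzl}. The samplers of \cite{fors,settle,wz} need far fewer evaluations than ours in those metrics, and we make no claim of progress on that count. Giapitzakis et al.\ \cite{gmrr} study how score error accumulates in total variation under a Poincar\'e inequality. When only the score of $\pi$ itself is estimated, mean-square accuracy is insufficient \cite{cao,gu}.

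\subsection{Sources of the Techniques}

Lemma \ref{lem:sound} uses the forward--backward martingale decomposition of Lyons and Zheng \cite{lz}, in the manner of Peyre's proof \cite{peyre} of the Varopoulos--Carne bound. The ratio in (T1) is modeled on Neal's tempered transitions \cite{neal}. Running several chains with common noise is a known convergence diagnostic \cite{johnson}. Lemma \ref{lem:last} is an instance of the shifted composition method of Altschuler and Chewi \cite{ac}. Lemma \ref{lem:plain} is the known analysis of \cite{benton,cdg}, and Lemma \ref{lem:smooth}(a) appears in \cite{cll}. Conforti \cite{conforti} proves a statement related to Lemma \ref{lem:smooth}(b). Jia, Polyanskiy and Wu \cite{jpw} compare KL divergence with Hellinger distance for Gaussian mixtures, whereas Proposition \ref{prop:pinsker} does so for smooth LSI densities.

\section{Conclusion}

Mean-square score error controls the reverse KL divergence of a suitably modified diffusion policy. Under an LSI the optimal amplification is of order $1+(L/\nu)/\log(1/\epsilon)$. For dissipative policies, a reversibility filter avoids any polynomial loss in the dimension and runs in polynomial time. Lemma \ref{lem:sound} holds for every coupling of the tours with independent descents. Extending the efficient result to other policies is thus a matter of finding a coupling that passes (T3).

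\appendix

\section{Review on Notations}

We identify measures with their densities, and write $\FI(\mu\|\pi)=\E_\mu|\nabla\log(\mu/\pi)|^2$. For finite measures let $\Hel^2(\mu,\mu')=\int(\sqrt\mu-\sqrt{\mu'})^2$. Then $\Hel$ is a metric, $\Hel^2\le\|\mu-\mu'\|_1$, and for every event $E$,
\begin{equation}\label{eq:hel}
\mu(E)\le2\mu'(E)+2\Hel^2(\mu,\mu'),\qquad \mu\{\mu>4\mu'\}\le4\Hel^2(\mu,\mu').
\end{equation}
For probability measures, $|\mu(E)-\mu'(E)|\le\Hel$, and $\Hel^2\le\KL$ in either order.

Let $\Phi(x)=x\log x-x+1$, so that $0\le\Phi(x)\le(x-1)^2$. For a finite measure $\mu$ and a probability measure $\pi$, put $\Div(\mu\|\pi)=\int\Phi(\mu/\pi)\,\dd\pi$. This functional is convex and does not increase on passing to marginals. If $\mu$ is a probability measure and $Z>0$, then
\begin{equation}\label{eq:normalize}
\Div(Z\mu\|\pi)=Z\,\KL(\mu\|\pi)+\Phi(Z)\ge Z\,\KL(\mu\|\pi).
\end{equation}

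An $L$-Lipschitz score forces $\alpha\le L$, as one sees by letting $|x-y|\to\infty$. It also forces $\nu\le L$, because each coordinate has variance at least $1/L$ (Cram\'er--Rao) and at most $1/\nu$ (Poincar\'e).

\section{Auxiliary Results}

\subsection{Two Classical Tools}

\textbf{Girsanov's Inequality.} Let $F(r,x)$ be Lipschitz in $x$ and of linear growth, uniformly in $r$. Let $\dd X_r=F(r,X_r)\dd r+\sqrt2\,\dd W_r$ and $\dd Y_r=\beta_r\dd r+\sqrt2\,\dd W_r$ start at the same point, with $\beta$ adapted. Then
\begin{equation}\label{eq:girsanov}
\KL(\mathrm{Law}\,Y_t\,\|\,\mathrm{Law}\,X_t)\le\frac14\,\E\int_0^t|\beta_r-F(r,Y_r)|^2\dd r .
\end{equation}
This is the entropy bound for Brownian motion with drift \cite[Proposition 1]{lehec}, pushed through the solution map of the first equation.

\medskip\noindent\textbf{Strassen's Theorem.} Let $\mu$ be a measure of mass at most one and $Q$ a probability measure, both on a compact subset of $\R^p$. Suppose that $\mu(E)\le Q\{\dist(\cdot,E)\le D\}+\zeta$ for all closed $E$. Then some measure $\Gamma$ has first marginal $\mu$, second marginal at most $Q$, and $\Gamma\{|x-y|>D\}\le\zeta$. This follows from \cite[Theorem 11]{strassen} by placing the missing mass of $\mu$ at an extra point that may be matched to any point.

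\subsection{Regularity at Small Noise}

\begin{lemma}\label{lem:smooth}
Let $s_0$ be $L$-Lipschitz, and write $\pi^v=\pi*\calN(0,vI)$.
\begin{itemize}
\item[(a)] If $v\le1/(2L)$, then $\nabla\log\pi^v$ is $2L$-Lipschitz.
\item[(b)] If $\pi$ is dissipative with constants $(\alpha,b)$, then $\pi^v$ is dissipative with constants $(\frac\alpha{1+\alpha v},b)$.
\end{itemize}
Consequently, for $t\le1/(8L)$ the score $s_t$ is $3L$-Lipschitz. Under Assumption \ref{as:dis}, $\pi_t$ is also dissipative with constants $(\alpha/2,b)$.
\end{lemma}

\begin{proof}
Let $\rho_x(a)\propto\pi(a)e^{-|a-x|^2/(2v)}$ be the posterior. Then
\[
\nabla\log\pi^v(x)=\E_{\rho_x}s_0,\qquad\nabla^2\log\pi^v(x)=\big(\mathrm{Cov}(\rho_x)-vI\big)/v^2.
\]
For $vL<1$, the Cram\'er--Rao and Brascamp--Lieb inequalities place $\mathrm{Cov}(\rho_x)$ between $\frac v{1+vL}I$ and $\frac v{1-vL}I$. This proves (a).

For (b), drive stationary Langevin diffusions $X$ for $\rho_x$ and $X'$ for $\rho_{x'}$ by one Brownian motion. Put $u=x-x'$, $V=X-X'-u$ and $G=s_0(X)-s_0(X')$. Then $\dot V=G-V/v$, so
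\begin{align*}
\langle G,u\rangle=\langle G,u+V\rangle-\langle G,V\rangle
&\le b-\alpha|u+V|^2-\frac{|V|^2}v-\frac12\frac{\dd}{\dd r}|V|^2\\
&\le b-\frac{\alpha|u|^2}{1+\alpha v}-\frac12\frac{\dd}{\dd r}|V|^2 .
\end{align*}
At every time, $\E G=\nabla\log\pi^v(x)-\nabla\log\pi^v(x')$. Take expectations and average over $[0,r]$. The last term contributes at most $\E|V_0|^2/(2r)$, which vanishes as $r\to\infty$.

The final claims follow from $s_t(x)=e^t\nabla\log\pi^v(e^tx)$ with $v=e^{2t}-1\le1/(2L)$.
\end{proof}

\subsection{Forward Error of the Plain Sampler}

Let $X$ solve \eqref{eq:reverse} from $X_0\sim\pi_{kh}$, and define $\delta_k=\E\int_0^h|\hat s_k(X_0)-s_{kh-r}(X_r)|^2\dd r$.

\begin{lemma}\label{lem:plain}
Let $s_0$ be $L$-Lipschitz. Then $\E_{y\sim\pi_{kh}}\KL(P_k(y,\cdot)\|\hat P_k(y,\cdot))\le\delta_k$, and
\[
\KL(\pi_T\|\gamma)+\sum_{k=1}^K\delta_k\le\delta:=22\,\calE .
\]
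In particular, $\Hel^2(\hat\pi_k,\pi_{kh})\le\KL(\pi_{kh}\|\hat\pi_k)\le\delta$ for $0\le k\le K$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:girsanov}. Let $J_t=\E_{\pi_t}|s_t|^2$. Integration by parts gives $J_0\le pL$ and
\[
\E[s_{t-r}(X_r)\mid X_0]=e^{-r}s_t(X_0).
\]
By Jensen's inequality, $J_t\le e^{2r}J_{t-r}$. Tweedie's formula gives $J_t\le p/(1-e^{-2t})$. Using the first bound when $e^{2t}\le2$ and the second otherwise, we get $J_t\le2pL$ for all $t$. Hence, for $r\le h$,
\[
\E|s_{kh}(X_0)-s_{kh-r}(X_r)|^2=J_{kh-r}-J_{kh}+2(1-e^{-r})J_{kh}\le J_{(k-1)h}-J_{kh}+10pLh .
\]
Summing over $k$ yields $\sum_k\delta_k\le2\es+22pLTh$. By convexity,
\[
\KL(\pi_T\|\gamma)\le\E_\pi\KL\big(\calN(e^{-T}a,(1-e^{-2T})I)\,\|\,\gamma\big)\le M^2e^{-2T}.
\]
The last claim follows from the chain rule.
\end{proof}

\section{Analysis of the Filter}

We work under the hypotheses of Theorem \ref{thm:main}. Since $\A\ge1$ and $\A\calE\le c$ with $c$ small, we have
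\[
\delta\le1/64,\qquad h\le pLh\le\delta,\qquad|\mathcal I|\ge1/(32Lh),\qquad\text{and in case (i)}\quad\eta L^2\le\alpha/4 .
\]
Fix $k\in\mathcal I$ and consider one round at this level. Define
\[
\mu_k(E)=\Pro(\text{the round is accepted and }z_0^1\in E),\qquad Z_k=\mu_k(\R^p).
\]
Then $\mu_k\le\hat\pi_k$, and $\mu_k$ is supported on the ball $\mathcal B=\{|x|\le B\}$.

\subsection{Accepted Draws Are Concentrated}

Put $r=\sqrt{8n\sigma^2\Lambda}$, $D=2r+3R$ and $\zeta=(3/4)^m+10me^{-4\Lambda}$. Note that $\zeta\le Ce^{-2\Lambda}$. The next lemma uses no property of $\pi$ or of the estimators.

\begin{lemma}\label{lem:sound}
If $\hat\pi_k(S)\ge1/4$, then $\mu_k\{\dist(\cdot,S)>D\}\le\zeta$.
\end{lemma}

\begin{proof}
Let $g=\dist(\cdot,S)$, which is $1$-Lipschitz. We claim that a single tour satisfies
\begin{equation}\label{eq:drift}
\q\big\{\text{(T1) and (T2) hold, and }|g(z_n)-g(z_0)|>r+R\big\}\le10e^{-4\Lambda}.
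\end{equation}
This is trivial for $n=0$. For $n\ge1$, define
\[
N(w)=\sum_{i=1}^{n-1}\big(g(z_{i+1})-(U_kg)(z_i)\big).
\]
Given the past, each summand is a centered $\sigma$-Lipschitz function of a standard Gaussian vector. It is therefore sub-Gaussian with variance proxy $\sigma^2$, and
\[
\q\{|N(w)|>r\}\le2e^{-r^2/(2n\sigma^2)}=2e^{-4\Lambda}.
\]
Reversal preserves Lebesgue measure, so
\[
\q\{\text{(T1) holds and }|N(\check w)|>r\}\le4\int\mathbf 1\{|N(\check w)|>r\}\,\q(\check w)\,\dd w\le8e^{-4\Lambda}.
\]
Now $N(\check w)=\sum_{i=1}^{n-1}(g(z_{i-1})-(U_kg)(z_i))$. The terms involving $U_k$ cancel in the difference:
\[
N(w)-N(\check w)=g(z_n)+g(z_{n-1})-g(z_1)-g(z_0).
\]
Under (T2), this gives $2|g(z_n)-g(z_0)|\le|N(w)|+|N(\check w)|+2R$, which proves \eqref{eq:drift}.

Each of the $m$ tours has law $\q$, and the points $z_0^j$ are independent with law $\hat\pi_k$. Outside an event of probability $\zeta$, some $z_0^j$ therefore lies in $S$ and no tour belongs to the event in \eqref{eq:drift}. If the round is also accepted, then by (T3),
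\[
g(z_0^1)\le g(z_n^1)+r+R\le g(z_n^j)+r+2R\le g(z_0^j)+2r+3R=D.\qedhere
\]
\end{proof}

\subsection{Most Rounds Are Accepted}

\begin{lemma}\label{lem:complete}
The acceptance probability $Z=|\mathcal I|^{-1}\sum_{k\in\mathcal I}Z_k$ satisfies $1-Z\le C\A\delta$.
\end{lemma}

\begin{proof}
Define the exact tour density $\q^\star$ by replacing $\gamma,\hat P_l,U_k$ in \eqref{eq:tour} with $\pi_T,P_l,P_kO$. By Bayes' rule,
\[
\q^\star(w)=\pi_{kh}(z_0)\prod_{i=1}^n(P_kO)(z_{i-1},z_i)\prod_{l=k+1}^KO(y_{l-1},y_l)\,O(y'_{l-1},y'_l).
\]
The function
\begin{equation}\label{eq:balance}
\pi_{kh}(z)\,(P_kO)(z,z')=\int\pi_{(k-1)h}(x)\,O(x,z)\,O(x,z')\,\dd x
\end{equation}
is symmetric in $z,z'$. Hence $\q^\star(\check w)=\q^\star(w)$, and under $\q^\star$ every $z_i$ has law $\pi_{kh}$. The chain rule, data processing and Lemma \ref{lem:plain} give
\[
\Hel^2(\q,\q^\star)\le\KL(\q^\star\|\q)\le\delta+n\delta_k .
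\]
By the triangle inequality, $\q$ and its reversal are at squared Hellinger distance at most $4(\delta+n\delta_k)$. So by \eqref{eq:hel}, a tour fails (T1) with probability at most $16(\delta+n\delta_k)$. Markov's inequality gives $\q^\star\{|z_0|>B\}\le h$.

\medskip\noindent\textbf{Case (i).} By \eqref{eq:balance}, under $\q^\star$ each increment $z_{i+1}-z_i$ has law $\calN(0,\sigma^2I)$. One of the two step conditions in (T2) thus fails with $\q^\star$-probability at most $8ph/R^2\le pLh$. Let $e=\hat s_k-s_{kh}$ and $V(w)=\eta\sum_{i<n}|e(z_i)|^2$. Then $\q^\star\{V>1\}\le2nh\epsilon_k$.

Call a tour \emph{good} if it passes (T1) and (T2) and has $V\le1$. By \eqref{eq:hel}, all $m$ tours are good except with probability $Cm(\delta+n\delta_k+nh\epsilon_k)$.

We check that good tours pass (T3). Let $\Delta_i=z_i^1-z_i^j$. The shared noise cancels, so $\Delta_{i+1}=\Delta_i+\eta(\hat s_k(z_i^1)-\hat s_k(z_i^j))$. Lemma \ref{lem:smooth}, Young's inequality and $\eta L^2\le\alpha/4$ give
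\begin{align*}
|\Delta_{i+1}|^2&\le(1-\eta\alpha+\eta^2L^2)|\Delta_i|^2+2\eta b+2\eta\langle\Delta_i,e(z_i^1)-e(z_i^j)\rangle\\
&\le\Big(1-\frac{\eta\alpha}2\Big)|\Delta_i|^2+2\eta b+\frac{8\eta}\alpha\big(|e(z_i^1)|^2+|e(z_i^j)|^2\big).
\end{align*}
Since $n\eta\alpha/2\ge\Lambda$ and $B^2e^{-\Lambda}=1/L\le1/\alpha$, iteration yields
\[
|\Delta_n|^2\le4B^2e^{-\Lambda}+\frac{4b+16}\alpha\le R^2 .
\]
Therefore $1-Z_k\le Cm(\delta+n\delta_k+nh\epsilon_k)$. Finally, $\sum_k(\delta_k+h\epsilon_k)\le2\delta$ and $n/|\mathcal I|\le CL\Lambda/\alpha$. Averaging over $k$ gives $1-Z\le C(L/\alpha)\Lambda^2\delta$.

\medskip\noindent\textbf{Case (ii).} The difference of two independent samples of $\pi_{kh}$ has the form $e^{-kh}(a-a')+\varsigma\xi$, with $\xi\sim\gamma$ and $\varsigma^2\le1/(2L)$. We have $\Pro(|\xi|^2>2p+4\Lambda)\le e^{-\Lambda}\le h$. So this difference exceeds $R$ in norm with probability at most $2h$. The laws $\hat\pi_k^{\otimes2}$ and $\pi_{kh}^{\otimes2}$ are at squared Hellinger distance at most $2\delta$. By \eqref{eq:hel} and a union bound, $1-Z_k\le Cm\delta\le C\A\delta$.
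\end{proof}

\subsection{Moving the Excess Mass}

\begin{lemma}\label{lem:transport}
There are a measure $\mu_k'\le6\pi_{kh}$ of mass $Z_k$ and a coupling $\Gamma$ of $\mu_k$ and $\mu_k'$ such that
\[
\Div(\mu_k'\|\pi_{kh})\le C(\delta+1-Z_k),\qquad\int|x-y|^2\dd\Gamma\le16D^2\delta+4B^2\zeta .
\]
\end{lemma}

\begin{proof}
Let $\mu^+=(\mu_k-4\pi_{kh})_+$. Since $\mu_k\le\hat\pi_k$, \eqref{eq:hel} shows that $\mu^+$ has mass at most $4\delta\le1/2$. Let $Q$ be $\pi_{kh}$ conditioned on $\mathcal B$. As $\pi_{kh}(\mathcal B^c)\le h$, we have $Q\le2\pi_{kh}$.

Fix a closed set $E$ and put $S=\{\dist(\cdot,E)>2D\}$. If $\hat\pi_k(S)\ge1/4$, then Lemma \ref{lem:sound} gives $\mu^+(E)\le\zeta$. Otherwise,
\[
Q(S^c)\ge\tfrac34-\sqrt\delta-h\ge\tfrac12\ge\mu^+(E).
\]
So Strassen's theorem applies with distance $2D$. It couples $\mu^+$ with a measure $\mu''\le Q$, moving mass at most $\zeta$ farther than $2D$. Both measures live on $\mathcal B$, so the quadratic cost is at most $16D^2\delta+4B^2\zeta$.

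Leave $\mu_k-\mu^+$ in place, and set $\mu_k'=\mu_k-\mu^++\mu''\le6\pi_{kh}$. Then $\|\mu_k'-\hat\pi_k\|_1\le8\delta+1-Z_k$. On $[0,6]$ we have $\Phi(x)\le12(\sqrt x-1)^2$. Hence
\[
\Div(\mu_k'\|\pi_{kh})\le12\,\Hel^2(\mu_k',\pi_{kh})\le24\big(\|\mu_k'-\hat\pi_k\|_1+\delta\big).\qedhere
\]
\end{proof}

\subsection{The Last Steps}

Write $\hat P_{k:0}=\hat P_k\cdots\hat P_1$ and $P_{k:0}=P_k\cdots P_1$.

\begin{lemma}\label{lem:last}
Let $k\in\mathcal I$. Let $\Gamma$ couple two finite measures $\mu$ and $\mu'$, where $\mu'\le6\pi_{kh}$. Then
\[
\Div(\mu\hat P_{k:0}\|\pi)\le\Div(\mu'\|\pi_{kh})+CL\int|x-y|^2\dd\Gamma+C\delta .
\]
\end{lemma}

\begin{proof}
Let $t=kh$, so that $\frac1{16}\le Lt\le\frac18$. For $0\le u<t$, write $\underline u=h\lfloor u/h\rfloor$ and $\hat s=\hat s_{k-\lfloor u/h\rfloor}$. Fix $x$ and $y$. Let $X$ solve \eqref{eq:reverse} from $y$, and with the same Brownian motion let
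\[
\dd Y_u=\big(Y_u+2\hat s(Y_{\underline u})\big)\dd u+\sqrt2\,\dd W_u,\qquad Y_0=x .
\]
Then $X_t\sim P_{k:0}(y,\cdot)$ and $Y_t\sim\hat P_{k:0}(x,\cdot)$. Define
\[
d_u=\hat s(X_{\underline u})-s_{t-u}(X_u),\qquad\omega(y)=\E\int_0^t|d_u|^2\dd u .
\]
This error is evaluated along the exact process, so $\int\omega\,\dd\pi_{kh}=\sum_{l\le k}\delta_l\le\delta$. Assumption \ref{as:lip} and Gr\"onwall's inequality give
\[
G:=\sup_{u\le t}|Y_u-X_u|\le e^{3Lt}\Big(|x-y|+2\int_0^t|d_u|\,\dd u\Big).
\]

The shifted process $\tilde Y_u=Y_u+(1-u/t)(y-x)$ starts at $y$ and ends at $Y_t$. Its drift minus the drift of \eqref{eq:reverse} at $\tilde Y_u$ equals
\[
(Y_u-\tilde Y_u)-\frac{y-x}t+2\big(\hat s(Y_{\underline u})-\hat s(X_{\underline u})\big)+2d_u+2\big(s_{t-u}(X_u)-s_{t-u}(\tilde Y_u)\big).
\]
By Lemma \ref{lem:smooth}, its norm is at most $CL(|x-y|+G)+2|d_u|$. Now \eqref{eq:girsanov} and the Cauchy--Schwarz inequality yield
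\begin{equation}\label{eq:pointwise}
\KL\big(\hat P_{k:0}(x,\cdot)\,\|\,P_{k:0}(y,\cdot)\big)\le CL|x-y|^2+C\omega(y).
\end{equation}

Consider the two measures $\Gamma(\dd x,\dd y)\hat P_{k:0}(x,\dd a)$ and $\pi_{kh}(\dd y)\Gamma(\dd x|y)P_{k:0}(y,\dd a)$. Their $a$-marginals are $\mu\hat P_{k:0}$ and $\pi$. The divergence $\Div$ between them equals $\Div(\mu'\|\pi_{kh})$ plus the $\Gamma$-integral of the left side of \eqref{eq:pointwise}. Pass to the $a$-marginals and use $\int\omega\,\dd\mu'\le6\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Lemma \ref{lem:complete}, $Z\ge1/2$ when $c$ is small. The expected number of rounds is thus at most two, and each round costs at most $m(2K+n+1)$ evaluations. This gives the stated cost.

The rounds are independent, so the output law satisfies
\[
Z\hat\pi=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\mu_k\hat P_{k:0}.
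\]
By \eqref{eq:normalize}, convexity, and Lemmas \ref{lem:transport} and \ref{lem:last},
\[
\frac12\KL(\hat\pi\|\pi)\le\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\Div(\mu_k\hat P_{k:0}\|\pi)\le C\big(\delta+(1-Z)+LD^2\delta+LB^2\zeta\big).
\]
Here $1-Z\le C\A\delta$, and $LB^2\zeta=e^\Lambda\zeta\le Ce^{-\Lambda}\le Ch\le C\delta$. In case (i), $n\sigma^2\le2n\eta\le C\Lambda/\alpha$, so $LD^2\le C\frac L\alpha(\Lambda^2+b)=C\A$. In case (ii), $LD^2=9LR^2\le C\A$. Since $\delta=22\calE$, the bound follows.

It remains to choose $R_0$ under a $\nu$-LSI. The Poincar\'e inequality gives $\E|a-a'|^2\le2p/\nu$. Herbst's inequality \cite{bgl} for $\pi\otimes\pi$ gives $\Pro(|a-a'|>\sqrt{2p/\nu}+u)\le e^{-\nu u^2/4}$. So $R_0=\sqrt{2p/\nu}+2\sqrt{\Lambda/\nu}$ is admissible, and $\nu\le L$ gives the stated bound on $\A$.
\end{proof}

\section{Proof of Theorem \ref{thm:lsi}}

\begin{proposition}\label{prop:pinsker}
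Let $\rho$ and $\pi$ have $L$-Lipschitz scores, and let $\rho$ satisfy a $\nu$-LSI. If $\Hel^2(\rho,\pi)\le\epsilon\le1/64$, then
\[
\KL(\rho\|\pi)\le\Big(27+\frac{768\,L/\nu}{\log(1/\epsilon)}\Big)\epsilon .
\]
\end{proposition}

\begin{proof}
For $0<v\le v_0=1/(2L)$, let $\rho^v$ and $\pi^v$ be the convolutions with $\calN(0,vI)$, and let $f_v=\log(\rho^v/\pi^v)$. All expectations below are under $\rho^v$. By Lemma \ref{lem:smooth}(a), $\nabla f_v$ is $4L$-Lipschitz. Put $I(v)=\E|\nabla f_v|^2$. The dissipation identities for two solutions of the heat equation \cite{prox} read
\begin{equation}\label{eq:debruijn}
\frac{\dd}{\dd v}\KL(\rho^v\|\pi^v)=-\frac12I(v),\qquad
\frac{\dd}{\dd v}\Hel^2(\rho^v,\pi^v)=-\frac14\int|\nabla f_v|^2\sqrt{\rho^v\pi^v}.
\end{equation}
The integrations by parts behind them are valid because both scores grow at most linearly and $\rho$ has sub-Gaussian tails.

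\medskip\noindent\textbf{Step 1: The Region Where the Ratio Is Bounded.} Let $G_v=\{f_v\le\log4\}$ and $I_G(v)=\E[|\nabla f_v|^2\mathbf 1_{G_v}]$. By \eqref{eq:hel}, $\rho^v(G_v^c)\le4\epsilon$. On $G_v$ we have $\rho^v\le2\sqrt{\rho^v\pi^v}$. The second identity in \eqref{eq:debruijn} therefore gives
\[
\int_0^{v_0}I_G(v)\,\dd v\le8\epsilon .
\]

\noindent\textbf{Step 2: Functions with Small Support.} The measure $\rho^v$ satisfies an LSI with constant $(1/\nu+v)^{-1}\ge\nu/2$ \cite{chafai}. Thus $\mathrm{Ent}(g^2)\le\frac4\nu\E|\nabla g|^2$. Jensen's inequality gives $\mathrm{Ent}(g^2)\ge\E[g^2]\log(1/\rho^v\{g\ne0\})$. Since $8\epsilon\le\sqrt\epsilon$, we obtain
\begin{equation}\label{eq:small}
\E g^2\le\theta\,\E|\nabla g|^2\quad\text{whenever }\rho^v\{g\ne0\}\le8\epsilon,\qquad\text{where }\theta=\frac8{\nu\log(1/\epsilon)}.
\end{equation}

\noindent\textbf{Step 3: The Full Fisher Information.} Let $z=\sqrt{I_G(v)/(4\epsilon)}$ and $g=(|\nabla f_v|-z)_+$. Markov's inequality on $G_v$ shows that $\rho^v\{g\ne0\}\le8\epsilon$. The function $g$ is $4L$-Lipschitz, and its gradient vanishes almost everywhere on $\{g=0\}$. So \eqref{eq:small} gives $\E g^2\le128\theta L^2\epsilon$. Using $|\nabla f_v|\le z+g$ on $G_v^c$, we get
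\[
I(v)\le I_G(v)+8\epsilon z^2+2\E g^2\le3I_G(v)+256\theta L^2\epsilon .
\]
Hence $\int_0^{v_0}I(v)\,\dd v\le\Xi:=(24+128\theta L)\epsilon$.

\medskip\noindent\textbf{Step 4: The Divergence.} Choose $v\in(0,v_0]$ with $I(v)\le2L\Xi$. By \eqref{eq:debruijn} and lower semicontinuity at $v=0$,
\[
\KL(\rho\|\pi)\le\KL(\rho^v\|\pi^v)+\Xi/2 .
\]
For all $x>0$ we have $\Phi(x)\le9(\sqrt x-1)^2+x(\log x-\log4)_+$. Hence $\KL(\rho^v\|\pi^v)\le9\epsilon+\E(f_v-\log4)_+$. The function $(f_v-\log4)_+$ vanishes on $G_v$. By Cauchy--Schwarz and \eqref{eq:small},
\[
\E(f_v-\log4)_+\le\sqrt{4\epsilon\,\theta I(v)}\le\sqrt{8\theta L\epsilon\,\Xi}\le\Xi/4 .
\]
Altogether, $\KL(\rho\|\pi)\le9\epsilon+\frac34\Xi=(27+96\theta L)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Lemma \ref{lem:plain} gives $\Hel^2(\pi,\hat\pi_0)\le22\calE$. Since $\pi\in\mathcal C(L,\nu)$ and $h\le\calE$, the chosen $\rho$ satisfies $\Hel^2(\rho,\hat\pi_0)\le23\calE$. Thus $\Hel^2(\rho,\pi)\le100\calE$. Apply Proposition \ref{prop:pinsker} with $\epsilon=100\calE$.
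\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The estimator is the score of $\gamma$, so $\epsilon_k=\FI(\pi_{kh}\|\gamma)$. The function $t\mapsto\FI(\pi_t\|\gamma)$ is nonincreasing, and its integral over $[0,\infty)$ is $\KL(\pi\|\gamma)$ \cite{bgl}. On every grid we therefore have
\[
\es\le\KL(\pi\|\gamma).
\]

\noindent\textbf{A Wall in an Unknown Coordinate.} Let $\xi$ be a standard normal variable, and choose $r$ with $\Pro(\xi>r)=\epsilon/2$. Then $1\le r^2\le2\log(1/\epsilon)$. Define
\[
F(x)=\frac{L-1}2(x-r)_+^2,\qquad Z_F=\E e^{-F(\xi)},\qquad\pi^{(j)}(a)=\frac{\gamma(a)e^{-F(a_j)}}{Z_F}\quad(1\le j\le p).
\]
Each $\pi^{(j)}$ is $1$-strongly log-concave and has an $L$-Lipschitz score. Since $Z_F\ge1-\epsilon/2$, its second moment is at most $2p$, and $\KL(\pi^{(j)}\|\gamma)\le-\log Z_F\le\epsilon$. For any $\hat\pi$, the Donsker--Varadhan formula gives
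\begin{align*}
\frac1p\sum_{j=1}^p\KL(\hat\pi\|\pi^{(j)})
&=\KL(\hat\pi\|\gamma)+\E_{\hat\pi}\Big[\frac1p\sum_{j=1}^pF(a_j)\Big]+\log Z_F\\
&\ge-p\log\E e^{-F(\xi)/p}-\epsilon\ \ge\ p\,\E\big[1-e^{-F(\xi)/p}\big]-\epsilon .
\end{align*}
By the standard bounds on Mills' ratio, the event $\{\xi>r+1/r\}$ has probability at least $c\epsilon$. On this event $F(\xi)\ge L/(4r^2)$. Since $p\ge L$, it follows that $p(1-e^{-F(\xi)/p})\ge L/(8r^2)$ there. So for some $j$,
\[
\KL(\hat\pi\|\pi^{(j)})\ge x-\epsilon,\qquad\text{where }x=\frac{cL\epsilon}{\log(1/\epsilon)} .
\]

\noindent\textbf{A Shift of Unknown Sign.} The targets $\pi^\pm=\calN(\pm\sqrt{2\epsilon}\,e_1,I)$ are also admissible, with $\KL(\pi^\pm\|\gamma)=\epsilon$. The average of $\KL(\hat\pi\|\pi^\pm)$ over the two signs is $\KL(\hat\pi\|\gamma)+\epsilon\ge\epsilon$.

Among these $p+2$ targets, one therefore has divergence at least $\max\{x-\epsilon,\epsilon\}\ge(x+\epsilon)/3$.
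\end{proof}

\end{document}
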